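\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ML}{\mathrm{ML}}
\newcommand{\MPL}{\mathrm{MPL}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\os}{\overline{X}_n}
\newcommand{\mn}{\mathcal{M}_n}

\title[A Short Proof of the Bahadur Slope Formulas]{A Short Proof of the Bahadur Slope Formulas in Tensor Curie-Weiss Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the tensor Curie-Weiss model, a single parameter governs the interaction of every $p$-tuple of binary variables. Mukherjee, Son, Ghosh and Mukherjee found the Bahadur slopes of the maximum likelihood and maximum pseudolikelihood estimators of this parameter, and thereby determined when the two are equally efficient. In this paper, we give a short proof of their theorem from Stirling's formula, the Borel-Cantelli lemma and one-variable calculus. Up to symmetry, the $p$-value of either test is a sum over at most two intervals, and on the exponential scale each interval contributes only its first term. No limit theorem for either estimator is needed. The proof covers every $p\ge2$ and the whole parameter range of the original theorem, and it gives almost sure convergence in place of convergence in probability.
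\end{abstract}

\maketitle

\section{Introduction}

Binary observations attached to the nodes of a network are seldom independent, and the Ising model \cite{ising} is the standard description of their pairwise dependence. When nodes act in groups of size $p\ge 2$, one uses a sufficient statistic of degree $p$ instead of a quadratic one \cite{tensor}. The basic example is the \emph{$p$-tensor Curie-Weiss model}, which gives all $p$-tuples the same weight:
\begin{equation}\label{model}
\p_b(\boldsymbol x):=\frac{\exp\{nb\,\overline x_n^{\,p}\}}{2^nZ_n(b)}\quad\text{for }\boldsymbol x\in\{-1,1\}^n,\qquad \overline x_n:=\frac1n\sum_{i=1}^nx_i .
\end{equation}
Here $Z_n(b)$ makes the total mass equal to $1$. Throughout, $n\ge2$, and the integer $p$ is fixed and suppressed in the notation.

Given one draw $\boldsymbol X$ from \eqref{model}, the parameter can be estimated by maximum likelihood (ML), or by the maximum pseudolikelihood (MPL) method of Besag \cite{besag}, which Chatterjee \cite{chatterjee} analyzed for general $2$-spin models. Above a threshold $\beta^*$, the two estimators are asymptotically normal with the same variance, and below it no estimator is consistent \cite{mle,tensor}. A Berry-Esseen bound for the MPL estimator is proved in \cite{berry}.

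Since the asymptotic variance does not separate the two estimators, it is natural to compare them by \emph{Bahadur efficiency} \cite{bahadur}. Suppose that a null value $\beta_0$ is rejected for large values of $T_n:=\sqrt n(\hat\beta-\beta_0)$, where $\hat\beta$ is one of the estimators. The $p$-value, and the sample size from which the test stays significant at level $\delta$, are
\[
L_n:=\p_{\beta_0}(T_n>t)\big|_{t=T_n(\boldsymbol X)},\qquad
N(\delta):=\inf\{N: L_n\le\delta\text{ for all }n\ge N\}.
\]
The \emph{Bahadur slope} at an alternative $\beta>\beta_0$ is the limit of $-\frac2n\log L_n$ under $\p_\beta$.

Both slopes were computed by Mukherjee, Son, Ghosh and Mukherjee in the main result of their paper \cite[Theorem 1]{source}. (Our numbering and comparisons refer to its arXiv version.) Their proof, the only earlier one known to us, verifies Bahadur's criterion, which asks for the limit of the estimator under the alternative and for its tail exponent at fixed levels under the null. It uses the following ingredients:
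\begin{enumerate}
\item consistency of both estimators, imported from \cite{mle,tensor} (their Lemma 2);
\item a quoted large deviation principle for $\os$, and a Legendre transform that identifies its rate function (Lemmas 3 and 9);
\item the limit of $\e_b\os^p$, obtained from \cite{mle}, and a two-sided approximation of the tail of the ML estimator;
\item the shape of the function $H_b$ in \eqref{defs} below, found by counting roots of its derivatives, together with the continuity and monotonicity in $b$ of its positive maximizer (Lemmas 4, 10 and 11). The uniqueness of this maximizer is taken from earlier work.
\end{enumerate}

In this paper, we compute the observed $p$-value directly. It depends only on the order in which the estimator ranks the $n+1$ possible values of $\os$. For the ML estimator this is the order of $\os^p$, and for the MPL estimator it is described by one convex function. Section \ref{results} states the theorem and its consequences, and Section \ref{proofs} proves them. Section \ref{discussion} comments on the scope of the argument. The appendix contains the proofs of two elementary lemmas.

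\subsection{Our Contributions}
The proof differs from the original one in three ways.
\begin{enumerate}
\item Bahadur's criterion and ingredients (1) and (3) are not needed at all. In place of (2), we compare a sum of $n+1$ terms with its largest term.
\item Ingredient (4), including uniqueness, is replaced by one observation: for positive $\os$, the MPL estimator is a series in integer powers of $\os$ with positive coefficients, and is therefore convex. We never need to vary the alternative $\beta$.
\item The slopes are obtained as almost sure limits, however the samples of different sizes are coupled. The argument in \cite{source} gives limits in probability. The almost sure version is what the statement about $N(\delta)$ requires, since $N(\delta)$ involves all large $n$ at once.
\end{enumerate}

Several things are not new. The formulas, and the efficiency comparisons that follow from them, are due to \cite{source}. So are the link between the MPL estimator and the sign of $H_b'$, and the discovery that an extra interval next to $0$ causes the loss of efficiency for $p\ge3$ (see their Lemma 4). The monotonicity of the likelihood equation is a standard fact that is also used there. Comparison with the largest term is the method of types, which was applied to testing by Hoeffding \cite{hoeffding} and is classical in statistical mechanics \cite{ellis}. Finally, slopes have been computed without Bahadur's criterion before, notably by the likelihood ratio method of Bahadur and Raghavachari \cite{br}.

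\section{Theoretical Results for the Tensor Curie-Weiss Model}\label{results}

For $x\in[-1,1]$, let $I(x):=\frac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}$, where $0\log0:=0$. Define
\begin{equation}\label{defs}
H_b(x):=bx^p-I(x),\qquad \phi(b):=\max_{[-1,1]}H_b,\qquad \beta^*:=\sup\{b\ge0:\phi(b)=0\}.
\end{equation}
Since $H_b(0)=0$, we have $\phi(b)>0$ for all $b>\beta^*$. Also define
\[
\eta(x):=\frac{\tanh^{-1}(x)}{p\,x^{p-1}}\quad(x\ne0),\qquad \eta(0):=0,
\]
with infinite values at $\pm1$. Since $I'=\tanh^{-1}$, we have
\begin{equation}\label{key}
H_b'(x)=p\,x^{p-1}\bigl(b-\eta(x)\bigr)\qquad(0<x<1).
\end{equation}

As in \cite{tensor,source}, the MPL estimator is $\hat\beta_{\MPL}:=\eta(\os)$, which solves the pseudolikelihood equation $\os=\tanh(pb\,\os^{p-1})$. The ML estimator $\hat\beta_{\ML}$ solves the likelihood equation $\e_b[\os^p]=\os^p$, and equals $-\infty$ or $+\infty$ when $\os^p$ takes its smallest or largest possible value. Because $\frac{d}{db}\e_b[\os^p]=n\operatorname{Var}_b(\os^p)>0$,
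\begin{equation}\label{mono}
\hat\beta_{\ML}\text{ is a strictly increasing function of }\os^p .
\end{equation}

In the main theorem, the samples of sizes $n=2,3,\ldots$ are drawn from $\p_\beta$ on a common probability space, with an arbitrary joint distribution.

\begin{theorem}\label{main}
Let $p\ge2$ and $\beta>\beta_0>\beta^*$. Then $H_\beta$ has a unique positive global maximizer $m=m_*(\beta)$. For the tests based on $\hat\beta_{\ML}$ and $\hat\beta_{\MPL}$, the quantity $-\frac2n\log L_n$ converges almost surely to
\begin{equation}\label{slopes}
c_{\ML}=2\Bigl(\phi(\beta_0)-\sup_{x>m}H_{\beta_0}(x)\Bigr)
\quad\text{and}\quad
c_{\MPL}=2\Bigl(\phi(\beta_0)-\sup_{x:\,\eta(x)>\beta}H_{\beta_0}(x)\Bigr),
\end{equation}
respectively. The suprema are given by
\begin{equation}\label{explicit}
\sup_{x>m}H_{\beta_0}(x)=H_{\beta_0}(m),\qquad
\sup_{x:\,\eta(x)>\beta}H_{\beta_0}(x)=
\begin{cases}
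H_{\beta_0}(m)&\text{if }p=2,\\
\max\{H_{\beta_0}(m),0\}&\text{if }p\ge3.
\end{cases}
\end{equation}
Both slopes are positive, and almost surely, as $\delta\to0$,
\[
N_{\ML}(\delta)\sim\frac{2\log(1/\delta)}{c_{\ML}},\qquad
N_{\MPL}(\delta)\sim\frac{2\log(1/\delta)}{c_{\MPL}}.
\]
\end{theorem}

The proof is in Section \ref{mainproof}. The next two corollaries, proved in Sections \ref{p2proof} and \ref{p3proof}, recover Theorems 2--5 of \cite{source}. We state them in terms of slopes, as the asymptotic sample sizes are inversely proportional to these.

\subsection{The $p=2$ Case}
For pairwise interactions, the two tests agree even before a limit is taken.

\begin{corollary}\label{p2}
If $p=2$, the two tests have the same $p$-value for every sample. In particular, $c_{\MPL}=c_{\ML}$ for all $\beta>\beta_0>\beta^*$.
\end{corollary}

\subsection{The $p\ge3$ Case}
For higher-order interactions, the comparison is decided by the sign of $H_{\beta_0}(m)$.

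\begin{corollary}\label{p3}
Let $p\ge3$ and $\beta>\beta_0>\beta^*$. Then $c_{\MPL}\le c_{\ML}$, and the inequality is strict if and only if $\beta_0<I(m)/m^p$. Moreover:
\begin{enumerate}
\item If $\beta_0\ge\log2$, the slopes agree for every $\beta>\beta_0$.
\item If $\beta_0<\log2$, there is a finite $\underline\beta>\beta_0$ such that the slopes agree for $\beta\le\underline\beta$, while $c_{\MPL}=2\phi(\beta_0)<c_{\ML}$ for $\beta>\underline\beta$.
\item If $\beta$ is fixed and $\beta_0\downarrow\beta^*$, then $c_{\MPL}\to0$ and $c_{\ML}\to-2H_{\beta^*}(m)>0$.
\end{enumerate}
\end{corollary}

\section{Proofs of the Main Results}\label{proofs}

\subsection{Proof of Theorem \ref{main}}\label{mainproof}
We use two lemmas, both proved in Appendix \ref{app}. The first records what the convexity of $\eta$ gives.

\begin{lemma}\label{shape}
\textup{(a)} There is an $r\in[0,1)$ such that $\eta$ is strictly decreasing on $(0,r]$ and strictly increasing on $(r,1]$. If $p=2$, then $r=0$. If $p\ge3$, then $r>0$ and $\eta(0+)=\infty$.

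\textup{(b)} For $\beta>\beta^*$, there is a unique $m\in(r,1)$ with $\eta(m)=\beta$, and the global maximizers of $H_\beta$ are the real solutions of $x^p=m^p$.
\end{lemma}

The second is the comparison with the largest term. Let $\mn:=\{-1,-1+\frac2n,\ldots,1\}$ be the grid of possible values of $\os$.

\begin{lemma}\label{types}
Fix $b$. Uniformly over all sets $A\subseteq[-1,1]$ that meet $\mn$,
\[
\frac1n\log\p_b(\os\in A)=\max_{A\cap\mn}H_b-\phi(b)+o(1).
\]
\end{lemma}

The uniformity lets us apply Lemma \ref{types} to a set that depends on the observed sample.

\begin{proof}[Proof of Theorem \ref{main}]
The assertion about $m$ is contained in Lemma \ref{shape}(b). We treat both tests together.

\smallskip
\noindent\emph{Step 1: The observation.}
Let $\varepsilon>0$. By Lemma \ref{shape}(b), $H_\beta$ stays a fixed distance below $\phi(\beta)$ on the compact set $\{x\in[-1,1]:|x^p-m^p|\ge\varepsilon\}$. By Lemma \ref{types}, $\os$ falls in this set with exponentially small $\p_\beta$-probability. The first Borel-Cantelli lemma gives $\os^p\to m^p$ almost surely.

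Fix an outcome for which this holds, and put $u_n:=|\os|\in\mn$. Then $u_n\to m$ and $\eta(u_n)\to\beta$. From now on, $n$ is so large that $\os^p=u_n^p$, $r<u_n<1$ and $\eta(u_n)>\beta_0$.

\smallskip
\noindent\emph{Step 2: The $p$-value.}
Let $g(x):=x^p$ for the ML test and $g:=\eta$ for the MPL test. In both cases $g(-x)=(-1)^pg(x)$, $g(0)=0$, and $g>0$ on $(0,1]$. By \eqref{mono} and the definition of $\hat\beta_{\MPL}$, the statistic $T_n$ is a strictly increasing function of $g(\os)$, whose observed value is $g(u_n)$. Hence $L_n$ is the mass that the null distribution of $\os$ gives to $\{x:g(x)>g(u_n)\}$. For $0<u<1$, put
\[
R(u):=\{x\in(0,1]:g(x)>g(u)\}.
\]
The set $\{x:g(x)>g(u)\}$ equals $R(u)$ if $p$ is odd. If $p$ is even, it equals $R(u)\cup(-R(u))$, and $H_{\beta_0}$ is even. In either case, Lemma \ref{types} gives
\begin{equation}\label{pvalue}
\frac1n\log L_n=\max_{R(u_n)\cap\mn}H_{\beta_0}-\phi(\beta_0)+o(1).
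\end{equation}
By the same symmetry and $\eta(m)=\beta$, the supremum in \eqref{slopes} is $\sup_{R(m)}H_{\beta_0}$.

\smallskip
\noindent\emph{Step 3: Only left endpoints matter.}
Let $u$ be $u_n$ or $m$, so that $r<u<1$ and $\eta(u)>\beta_0$. By Lemma \ref{shape}(a),
\[
R(u)=\begin{cases}
(u,1]&\text{for ML, and for MPL with }p=2,\\
(0,a(u))\cup(u,1]&\text{for MPL with }p\ge3,
\end{cases}
\]
where $a(u)$ is the point of $(0,r)$ at which $\eta$ equals $\eta(u)$. On each of these intervals $\eta>\eta(u)>\beta_0$, so $H_{\beta_0}$ is decreasing there by \eqref{key}. Taking $u=m$ and recalling that $H_{\beta_0}(0)=0$, we obtain \eqref{explicit}.

Taking $u=u_n$, we see that the maximum in \eqref{pvalue} is attained at the first grid point of one of the intervals. For $(u_n,1]$, this point is $u_n+\frac2n$, which tends to $m$. For $(0,a(u_n))$, it is the least positive grid point $z_n$, which tends to $0$. Note that $z_n$ does lie in this interval for large $n$, since $\eta(z_n)\to\infty$ while $\eta(u_n)\to\beta$. By continuity of $H_{\beta_0}$, the maximum in \eqref{pvalue} converges to the corresponding value in \eqref{explicit}. This proves \eqref{slopes}.

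Both slopes are positive: $H_{\beta_0}(m)<\phi(\beta_0)$ because $H_{\beta_0}'(m)<0$, and $0<\phi(\beta_0)$ because $\beta_0>\beta^*$.

\smallskip
\noindent\emph{Step 4: Sample sizes.}
This is Bahadur's standard argument \cite{bahadur}. Let $c$ be the slope, and take $0<c_1<c<c_2$. Then $e^{-nc_2/2}<L_n<e^{-nc_1/2}$ for all large $n$. Put $t:=2\log(1/\delta)$. For small $\delta$, it follows that $L_n\le\delta$ for all $n\ge t/c_1$, whereas $L_n>\delta$ at $n=\lfloor t/c_2\rfloor$. Thus $t/c_2\le N(\delta)\le t/c_1+1$. Since $c_1$ and $c_2$ may be taken arbitrarily close to $c$, we get $N(\delta)\sim t/c$.
\end{proof}

\begin{remark}
Two common changes of convention leave the theorem intact. If the $p$-value is defined with $\ge$ in place of $>$, the intervals become $[u_n,1]$ and $(0,a(u_n)]$, and their first grid points have the same limits. If the likelihood is maximized over $b\ge0$ only, then $\hat\beta_{\ML}$ is replaced by its positive part. This does not change $L_n$ when $\os^p>\e_0[\os^p]$, which holds for large $n$ by Step 1, since $\e_0[\os^p]\le\e_0[\os^2]=1/n$.
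\end{remark}

\subsection{Proof of Corollary \ref{p2}}\label{p2proof}
For $p=2$, the function $\eta$ is even, vanishes at $0$, and is positive and strictly increasing on $(0,1]$. Together with \eqref{mono}, this shows that both estimators are strictly increasing functions of $\os^2$. Hence their $p$-values coincide. \qed

\subsection{Proof of Corollary \ref{p3}}\label{p3proof}
By Theorem \ref{main},
\[
c_{\ML}-c_{\MPL}=2\max\{0,-H_{\beta_0}(m)\},
\]
which gives the first assertion. Put $m_0:=m_*(\beta_0)$. By Lemma \ref{shape} and \eqref{key}, we have $m_0<m$, and $H_{\beta_0}$ decreases strictly on $[m_0,1]$ from $\phi(\beta_0)>0$ to $\beta_0-\log2$. This proves (1). If $\beta_0<\log2$, then $H_{\beta_0}$ has exactly one zero $w$ in $(m_0,1)$, and
\[
H_{\beta_0}(m)<0\iff m>w\iff\beta>\eta(w).
\]
This proves (2) with $\underline\beta:=\eta(w)$.

For (3), note that $\phi$ is $1$-Lipschitz, so $\phi(\beta_0)\to\phi(\beta^*)=0$. Hence $0<c_{\MPL}\le2\phi(\beta_0)\to0$ and $c_{\ML}\to-2H_{\beta^*}(m)$. Finally, $H_{\beta^*}'(m)<0$ by \eqref{key}, so $H_{\beta^*}(m)<\phi(\beta^*)=0$. \qed

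\section{Discussion}\label{discussion}

The proof gives the two slopes a simple meaning. Up to a factor $e^{o(n)}$, the $p$-value of the ML test is the null probability of the observed value of $\os$. For $p\ge3$, the MPL test adds the null probability of the smallest positive value of $\os$. It loses efficiency exactly when this second term is exponentially larger than the first.

In the proof of Theorem \ref{main}, the assumption $\beta_0>\beta^*$ served only to ensure that $\phi(\beta_0)>0$. The formulas \eqref{slopes} and \eqref{explicit} therefore hold also for $0\le\beta_0\le\beta^*<\beta$, where $\phi(\beta_0)=0$. In that range the ML slope is still positive, while for $p\ge3$ the MPL slope is zero.

Step 2 relies on both estimators being functions of $\os$. This is no longer true for Ising models on Erd\H{o}s-R\'enyi hypergraphs. Those models are the subject of a separate result \cite[Theorem 6]{source}, which we do not treat here.

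\appendix
\section{Proofs of Technical Lemmas}\label{app}

\subsection{Proof of Lemma \ref{shape}}
(a) For $0<x<1$, the series of $\tanh^{-1}$ gives
\[
\eta(x)=\frac1p\sum_{k\ge0}\frac{x^{2k+2-p}}{2k+1}.
\]
Every integer power of $x$ is convex on $(0,1)$, and strictly so if the exponent is at least $2$. Thus $\eta$ is strictly convex on $(0,1)$. Together with $\eta(1-)=\infty$, this yields $r$. For $p=2$ no exponent is negative, so $\eta$ is increasing and $r=0$. For $p\ge3$ the first exponent is negative, so $\eta(0+)=\infty$ and $r>0$.

(b) For $x>0$, we have $H_\beta(-x)\le H_\beta(x)$, with equality exactly when $p$ is even. It is therefore enough to consider a maximizer $m$ of $H_\beta$ on $[0,1]$. We have $m\ne0$, since $H_\beta(m)=\phi(\beta)>0$. We have $m\neq1$, since $H_\beta'<0$ near $1$ by \eqref{key}. So $H_\beta'(m)=0$, that is, $\eta(m)=\beta$. If $m\le r$, then $\eta>\beta$ on $(0,m)$, and \eqref{key} gives $H_\beta(m)<H_\beta(0)=0$, a contradiction. Hence $m$ lies in $(r,1)$, where $\eta$ is injective. \qed

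\subsection{Proof of Lemma \ref{types}}
By Stirling's formula, $\log k!=k\log k-k+O(\log n)$ uniformly for $0\le k\le n$. Hence, uniformly in $x\in\mn$,
\[
Z_n(b)\,\p_b(\os=x)=2^{-n}\binom{n}{n(1+x)/2}e^{nbx^p}=\exp\{nH_b(x)+O(\log n)\}.
\]
A sum of at most $n+1$ positive terms lies between its largest term and $n+1$ times that term. Apply this to the sum over $A\cap\mn$ and to the sum over $\mn$, and divide. The lemma follows, because $\max_{\mn}H_b\to\phi(b)$ by continuity. \qed

\begin{thebibliography}{99}

\bibitem{bahadur} R. R. Bahadur, Rates of convergence of estimates and test statistics, \emph{Ann. Math. Statist.} 38 (1967), 303--324.

\bibitem{br} R. R. Bahadur and M. Raghavachari, Some asymptotic properties of likelihood ratios on general sample spaces, \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~1 (1972), 129--152.

\bibitem{besag} J. Besag, Statistical analysis of non-lattice data, \emph{The Statistician} 24 (1975), 179--195.

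\bibitem{chatterjee} S. Chatterjee, Estimation in spin glasses: A first step, \emph{Ann. Statist.} 35 (2007), 1931--1946.

\bibitem{ellis} R. S. Ellis, \emph{Entropy, Large Deviations, and Statistical Mechanics}, Springer, New York, 1985.

\bibitem{hoeffding} W. Hoeffding, Asymptotically optimal tests for multinomial distributions, \emph{Ann. Math. Statist.} 36 (1965), 369--401.

\bibitem{ising} E. Ising, Beitrag zur Theorie des Ferromagnetismus, \emph{Z. Phys.} 31 (1925), 253--258.

\bibitem{berry} S. Mukherjee, T. Liu and B. B. Bhattacharya, Moderate deviation and Berry-Esseen bounds in the $p$-spin Curie-Weiss model, arXiv:2403.14122 (2024).

\bibitem{mle} S. Mukherjee, J. Son and B. B. Bhattacharya, Phase transitions of the maximum likelihood estimates in the $p$-spin Curie-Weiss model, arXiv:2005.03631 (2020).

\bibitem{tensor} S. Mukherjee, J. Son and B. B. Bhattacharya, Estimation in tensor Ising models, \emph{Inf. Inference} 11 (2022), 1457--1500.

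\bibitem{source} S. Mukherjee, J. Son, S. Ghosh and S. Mukherjee, Efficient estimation in tensor Ising models, arXiv:2109.11764 (2021). Journal version: Efficient estimation in tensor Curie-Weiss and Erd\H{o}s-R\'enyi Ising models, \emph{Electron. J. Statist.} 18 (2024), 2405--2449.

\end{thebibliography}

\end{document}
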